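\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=2.8cm,bottom=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\begin{frontmatter}

\title{On the Realization of Couplings by Stationary Codes\\ between Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coupling $S$ of probability distributions $P$ and $Q$ is said to be realized by a deterministic stationary code if the code turns the memoryless source $P$ into the memoryless source $Q$ and gives each pair of input and output letters exactly the distribution $S$.
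For two-sided sources over standard Borel alphabets, such a code is shown to exist if and only if $H(Y|X)\leq H(X|Y)$ under $S$, and an invertible one if and only if equality holds.
The entropies may be infinite, and the codes may depend on the whole input sequence.
In particular, every coupling of two discrete distributions with the same finite entropy is realized by an isomorphism.
This strengthens the theorems of Sinai and Ornstein for memoryless sources and settles the equal-entropy case of the monotone coding problem of Quas and Soo.
For such distributions, the metric defined by the minimum entropy coupling is found to be the least cost per letter of an isomorphism.
Finally, discrete memoryless sources of infinite entropy are classified up to isomorphisms of finite cost.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A coupling of two distributions describes a way of turning one of them into the other, usually with the help of noise.
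Kova\v{c}evi\'{c}, Stanojevi\'{c} and \v{S}enk \cite{kss} studied how close to noiseless a coupling can be.
They showed that it is NP-complete to decide whether two distributions have a coupling in which $Y$ is a function of $X$, introduced the minimum entropy coupling as the best substitute, and built a family of metrics from its conditional entropies $H(X|Y)$ and $H(Y|X)$.
Much of the later work concerns approximation algorithms (see, e.g., \cite{cgv,compton}).
For long blocks of independent letters, nearly deterministic couplings exist whenever $H(P)>H(Q)$ \cite{yutan}.

For infinite sequences, exactly deterministic couplings are provided by ergodic theory.
A stationary code can turn the memoryless source $P$ into the memoryless source $Q$ if $H(P)\geq H(Q)$ \cite{sinai}, and it can do so invertibly if $H(P)=H(Q)$ \cite{ornstein,ornstein2}.
Every such code induces a coupling of $P$ and $Q$, namely the joint distribution of an input letter and the output letter at the same position.
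We determine which couplings arise in this way.

Several partial answers are known.
Over finite alphabets, the method of Burton and Rothstein \cite{br,bks} realizes a given coupling approximately.
An approximation does not preserve the zeros of the coupling, however, so it cannot enforce a constraint such as $Y_i\leq X_i$ for all $i$.
Codes obeying this constraint are called monotone.
Following Ball \cite{ball}, Quas and Soo \cite{quassoo} constructed them for finite alphabets when $P$ stochastically dominates $Q$ and $H(P)>H(Q)$.
Their result also covers other constraints on the support.
They asked what happens when $H(P)=H(Q)$.
Soo \cite{soo} obtained monotone isomorphisms for binary sources and in some further special cases; to our knowledge the general case has remained open.
Two relaxed problems have also been studied.
Kieffer \cite{kieffer} prescribes a finite-dimensional marginal but not the law of the whole output.
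Gurel-Gurevich and Peled \cite{ggp} prescribe both the coupling and the output law but drop stationarity, and then the code can even increase entropy.

Section \ref{preliminaries} contains the definitions.

In Section \ref{codes} we prove the main result.
For two-sided memoryless sources over standard Borel alphabets, a coupling is realized by a stationary code if and only if $H(Y|X)\leq H(X|Y)$, and by an invertible stationary code if and only if $H(Y|X)=H(X|Y)$.
No entropy gap, finiteness of entropy, or condition on the support is assumed.
The codes are only required to be measurable.
The proof does not use the theorems of Sinai and Ornstein quoted above, which are the special case of the product coupling.

In Section \ref{consequences} we derive the consequences.
For discrete distributions of equal finite entropy, stochastic domination is shown to suffice for a monotone isomorphism, and the total variation distance and the entropy metrics of \cite{kss} are shown to be attained by isomorphisms.
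At infinite entropy, where all memoryless sources are isomorphic, these metrics lead to a finer classification, which we determine for discrete alphabets.

\section{Preliminaries}
\label{preliminaries}

Logarithms are to the base $2$.
The alphabets $\cX$ and $\cY$ are standard Borel spaces, for example finite sets, $\mathbb{N}$, or $\mathbb{R}^d$.
Each such space can be identified with a Borel subset of $[0,1]$, so we may take $\cX=\cY=[0,1]$ in the proofs.
We write $[x]_r=\lfloor 2^r x\rfloor$ for the quantization of a letter, and apply it to sequences letter by letter.
Also, $X^n=(X_1,\ldots,X_n)$ and $\bX=(X_i)_{i\in\Z}$, and $P^n$ is the $n$-fold product of $P$.

\subsection{Conditional entropy}

The entropy of a purely atomic distribution is defined as usual, and that of any other distribution is $\infty$.
If $(X,Y)$ has distribution $S$, then $H(X|Y)\equiv H_{X|Y}(S)$ is the expected entropy of the conditional distribution of $X$ given $Y$.
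Equivalently,
\begin{equation}
\label{quant}
  H(X|Y)=\lim_{r\to\infty}H\big([X]_r\,\big|\,Y\big)\in[0,\infty].
\end{equation}
It vanishes if and only if $X$ is almost surely (a.s.) a function of $Y$.
When it is finite, the conditional distributions are a.s.\ purely atomic, and $H(X|Y)=-\E\log s(X|Y)$, where $s(x|y)$ is the conditional mass of $x$ given $Y=y$.
The symbols $H_{Y|X}(S)$ and $s(y|x)$ have the analogous meaning, and conditional masses under a distribution $T$ are denoted by $t$.
We use the chain rules for entropy and for the relative entropy $D(\cdot\|\cdot)$, as well as the data processing inequality; see \cite{gray}.

\subsection{Couplings and stationary codes}

Let $\cC(P,Q)$ be the set of distributions on $\cX\times\cY$ with marginals $P$ and $Q$.
For $S\in\cC(P,Q)$, put
\begin{equation}
  \cC_n(S)=\big\{T\in\cC(P^n,Q^n)\,:\,(X_i,Y_i)\sim S\text{ under }T,\ 1\leq i\leq n\big\}.
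\end{equation}
Thus the letters on each side are independent, but the pairs need not be.

The \emph{memoryless source} $P$ is a sequence $\bX$ of independent, identically distributed (i.i.d.) letters with distribution $P$.
A \emph{stationary code} is a Borel map $\varphi:\cX^\Z\to\cY^\Z$ that commutes with the shift.
It is \emph{invertible}, or an \emph{isomorphism} between $\bX$ and $\varphi(\bX)$, if $\psi(\varphi(\bX))=\bX$ a.s.\ for some stationary code $\psi$.

\begin{definition}
A stationary code $\varphi$ \emph{realizes} $S\in\cC(P,Q)$ if, when $\bX$ is the memoryless source $P$, the output $\bY=\varphi(\bX)$ is the memoryless source $Q$ and $(X_0,Y_0)\sim S$.
\end{definition}

Let $\cJ(S)$ be the set of laws of all stationary processes $(\bX,\bY)$ such that $\bX$ and $\bY$ are the memoryless sources $P$ and $Q$, and $(X_0,Y_0)\sim S$.
This set contains $S^\Z$ and is weakly closed among the distributions on $([0,1]^2)^\Z$.
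Hence it is a nonempty compact metrizable space.

\section{Stationary codes and couplings}
\label{codes}

The following theorem is the main result of the paper.

\begin{theorem}
\label{main}
Let $S$ be a coupling of two distributions on standard Borel alphabets.
Then, with entropies compared in $[0,\infty]$:
\begin{enumerate}
\item[(i)] $S$ is realized by a stationary code if and only if $H_{Y|X}(S)\leq H_{X|Y}(S)$;
\item[(ii)] $S$ is realized by an invertible stationary code if and only if $H_{Y|X}(S)=H_{X|Y}(S)$.
\end{enumerate}
\end{theorem}

Necessity is proved in Section \ref{necessity}.
For sufficiency, we first construct long blocks in which each side lacks only a little information about the other.
We then write the missing information into a few additional letters.
Next we concatenate the blocks so that either side can locate their boundaries.
Each of these steps may make decoding errors, but each preserves $S$ and the laws of both sources exactly.
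A category argument then removes the errors.

\subsection{Necessity of the conditions}
\label{necessity}

The dependence among the pairs of a block can be computed from either side.

\begin{lemma}
\label{balance}
Let $T\in\cC_n(S)$.
If $H_{X|Y}(S)<\infty$, then
\begin{equation}
\label{eqbalance}
  D(T\|S^n)=nH_{X|Y}(S)-H_{X|Y}(T).
\end{equation}
The same holds with $X$ and $Y$ interchanged.
In particular, if $H_{X|Y}(S)=H_{Y|X}(S)<\infty$, then $H_{X|Y}(T)=H_{Y|X}(T)<\infty$.
\end{lemma}
\begin{proof}
Under $T$, each $X_i$ is a.s.\ one of the countably many atoms of $s(\cdot|Y_i)$.
So the conditional distribution of $X^n$ given $Y^n$ is purely atomic.
Since $Y^n$ has the same distribution under $T$ and $S^n$, the chain rule gives
\[
  D(T\|S^n)=\E_T\log\frac{t(X^n|Y^n)}{\prod_i s(X_i|Y_i)} .
\]
Each $-\log s(X_i|Y_i)$ has the finite mean $H_{X|Y}(S)$, and \eqref{eqbalance} follows.
The last claim follows from the two versions of \eqref{eqbalance} and from $D(T\|S^n)\geq0$.
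\end{proof}

\begin{proposition}
\label{converse}
If $S$ is realized by a stationary code, then $H_{Y|X}(S)\leq H_{X|Y}(S)$.
\end{proposition}
\begin{proof}
We may assume that $H_{X|Y}(S)<\infty$.
Let $\bY=\varphi(\bX)$ and fix $r$.
Let $T$, $T'$ and $S'$ be the distributions of $(X^n,Y^n)$, $(X^n,[Y^n]_r)$ and $(X_0,[Y_0]_r)$.
Then $T\in\cC_n(S)$ and $T'\in\cC_n(S')$.
By Lemma \ref{balance} and data processing,
\begin{equation}
\label{eqconverse}
  nH\big([Y_0]_r\big|X_0\big)-H\big([Y^n]_r\big|X^n\big)
  =D\big(T'\|(S')^n\big)\leq D(T\|S^n)\leq nH_{X|Y}(S).
\end{equation}
The variable $[Y_0]_r$ takes finitely many values and is a function of $\bX$.
By martingale convergence, $H([Y_0]_r|X_{-m},\ldots,X_m)\to0$ as $m\to\infty$.
Stationarity then gives
\[
  H\big([Y^n]_r\big|X^n\big)\leq\sum_{i=1}^n H\big([Y_i]_r\big|X^n\big)=o(n).
\]
Divide \eqref{eqconverse} by $n$, let $n\to\infty$, and then let $r\to\infty$.
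\end{proof}

\subsection{Blocks with little conditional information}

The next lemma reuses the information lost at one position as the noise for the next position.
This idea underlies the star-couplings of del Junco \cite{deljunco}, which are the main tool in \cite{quassoo,soo}, and also bits-back coding \cite{bitsback}.
The random rotations below reduce its analysis to the law of large numbers.

\begin{lemma}
\label{chain}
Let $T$ be a coupling on standard Borel alphabets with $H_{X|Y}(T)=H_{Y|X}(T)<\infty$.
There are couplings $T_L\in\cC_L(T)$ under which
\begin{equation}
  \frac1L\log t_L(Y^L|X^L)\to0
  \quad\text{and}\quad
  \frac1L\log t_L(X^L|Y^L)\to0
\end{equation}
in probability as $L\to\infty$.
\end{lemma}
\begin{proof}
Let $\mu$ and $\nu$ be the marginals of $T$.
For almost every $x$, divide $[0,1)$ into half-open intervals $J(y|x)$ of lengths $t(y|x)$.
To make the choice measurable, list the atoms by decreasing mass and break ties by a fixed Borel order.
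In the same way, for almost every $y$, divide $[0,1)$ into intervals $I(x|y)$ of lengths $t(x|y)$.

Let $X\sim\mu$, and let $V$ be uniform on $[0,1)$ and independent of $X$.
Define $Y$ by $V\in J(Y|X)$, and let $\Theta\in[0,1)$ be the relative position of $V$ in this interval.
Then $(X,Y)\sim T$, and $\Theta$ is uniform and independent of $(X,Y)$.
Let $U$ be the point with relative position $\Theta$ in $I(X|Y)$.
Given $Y$, this point is uniform on $[0,1)$.
Thus the map $\Phi(X,V)=(Y,U)$ produces a letter with distribution $\nu$ and an independent uniform variable.
It is a.s.\ inverted by the same construction with the two sides interchanged.

Fix $\xi=(\xi_1,\ldots,\xi_{L-1})\in[0,1)^{L-1}$.
Starting from $X^L\sim\mu^L$ and an independent uniform $V_1$, define
\begin{equation}
\label{recursion}
  (Y_j,U_j)=\Phi(X_j,V_j),\qquad V_{j+1}=U_j+\xi_j \bmod 1 .
\end{equation}
By induction on $j$, the variables $Y_1,\ldots,Y_j,U_j,X_{j+1},\ldots,X_L$ are independent, $U_j$ is uniform, and $(X_j,Y_j)\sim T$.
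Hence the distribution $T^\xi$ of $(X^L,Y^L)$ belongs to $\cC_L(T)$ for every $\xi$.

Let $\Theta_j$ be the relative position at step $j$, and put
\[
  w_j=\sum_{i=1}^j\log\frac{t(X_i|Y_i)}{t(Y_i|X_i)},\qquad
  \rho_j=t(X_j|Y_j)\,t(Y_j|X_j)\min\{\Theta_j,1-\Theta_j\},
\]
with $w_0=0$.
Both $V_j$ and $U_j$ are at distance at least $\rho_j$ from the ends of their intervals.
Keep $X^L$ fixed and move $V_1$ by $h$, where $|h|2^{w_{j-1}}<\rho_j$ for all $j$.
By induction, $V_j$ moves by $h2^{w_{j-1}}$ and stays in its interval, so $Y^L$ does not change.
As $V_1$ is uniform and independent of $X^L$, we obtain
\[
  t^\xi(Y^L|X^L)\geq\min_j\rho_j2^{-w_{j-1}} .
\]
Likewise, $X^L$ is obtained by running \eqref{recursion} backwards from $Y^L$ and the independent uniform variable $U_L$.
A small displacement $h$ of $U_L$ moves $U_j$ by $h2^{w_j-w_L}$, and so
\[
  t^\xi(X^L|Y^L)\geq\min_j\rho_j2^{w_L-w_j}.
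\]
Both conditional masses are therefore at least $2^{-G_L}$, where
\[
  G_L=\max_{j\leq L}\log(1/\rho_j)+2\max_{j\leq L}|w_j| .
\]

Now let the $\xi_j$ be independent and uniform, and independent of $(X^L,V_1)$.
Then $V_1,\ldots,V_L$ are i.i.d.\ and independent of $X^L$, so the triples $(X_j,Y_j,\Theta_j)$ are i.i.d.
The variables $\log(1/\rho_j)$ are integrable, and hence their maximum is $o(L)$ in probability.
The increments of $w_j$ are integrable with mean $H_{Y|X}(T)-H_{X|Y}(T)=0$.
By the strong law of large numbers, $\max_j|w_j|$ is also $o(L)$ in probability.
Thus $\E\min\{1,G_L/L\}\to0$.
For each $L$, choose a value of $\xi$ for which the conditional expectation does not exceed this mean, and let $T_L=T^\xi$.
\end{proof}

\subsection{Decodable blocks}

A block of independent pairs can carry a message that is readable on one side and exactly independent of the other side.
This is privacy amplification \cite{bbcm} followed by a maximal coupling.
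A similar correction of nearly independent bits is used in \cite{ggp}.

\begin{lemma}
\label{message}
Let $0<R<H_{X|Y}(S)$ and $M=\lfloor2^{Rk}\rfloor$.
There are Borel maps $F_k:\cX^k\to\{0,\ldots,M-1\}$ and random variables $(K,X^k,Y^k)$ such that $(X^k,Y^k)\sim S^k$, the variable $K$ is uniform on $\{0,\ldots,M-1\}$ and independent of $Y^k$, and $\Prob(F_k(X^k)\neq K)\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{quant} there are $r$ and $R'$ with $R<R'<H([X]_r|Y)$.
Let $(X^k,Y^k)\sim S^k$.
Given $Y^k$, call a value of $[X^k]_r$ light if its conditional probability is at most $2^{-R'k}$.
By the law of large numbers, the probability $\eta_k$ that $[X^k]_r$ is not light tends to zero.

Assign the values of $[X^k]_r$ to $M$ bins, independently and uniformly.
Given $Y^k$, the light mass in each bin has mean $1/M$ times the total light mass, and variance at most $2^{-R'k}/M$.
So the expected $\ell_1$ distance between the conditional distribution of the bin and the uniform distribution is at most $(M2^{-R'k})^{1/2}+2\eta_k$, which tends to zero.
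Let $F_k$ be an assignment that meets this bound.
Conditionally on $Y^k$, couple $F_k(X^k)$ maximally with a uniform variable $K$.
\end{proof}

\begin{lemma}
\label{block}
Suppose that $0<H_{X|Y}(S)=H_{Y|X}(S)\leq\infty$.
Let $T\in\cC_n(S)$, $r\in\mathbb{N}$ and $\epsilon>0$.
For all sufficiently large $L$, with $k=\lceil\epsilon nL\rceil$ and $N=nL+2k$, there is $T^*\in\cC_N(S)$ with the following properties:
\begin{enumerate}
\item[(a)] each of the first $L$ consecutive groups of $n$ pairs has distribution $T$;
\item[(b)] $[Y^{nL}]_r$ can be recovered from $X^N$, and $[X^{nL}]_r$ from $Y^N$, by Borel maps, each with error probability at most $\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=X^{nL}$ and $B=Y^{nL}$.
We first choose the distribution of $(A,B)$ in $\cC_L(T)\subseteq\cC_{nL}(S)$, which ensures (a).
Let $\pi_B$ be the conditional probability, given $A$, of the value taken by $[B]_r$, and define $\pi_A$ symmetrically.
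We claim that the choice can be made so that, for some fixed $R$ with $0<R<H_{X|Y}(S)$,
\begin{equation}
\label{heavy}
  \Prob\big(\min\{\pi_A,\pi_B\}<2^{-Rk/2}\big)\to0\qquad(L\to\infty).
\end{equation}
If the conditional entropies of $S$ are finite, then those of $T$ are finite and equal by Lemma \ref{balance}.
Take the coupling $T_L$ of Lemma \ref{chain} and $R=H_{X|Y}(S)/2$.
Quantization can only increase a conditional mass, and $k\geq\epsilon nL$, so \eqref{heavy} holds.
If the conditional entropies are infinite, take $T^L$ and any $R>2(r+1)/\epsilon$.
The variables $[A]_r$ and $[B]_r$ take at most $2^{(r+1)nL}$ values each.
The probability in \eqref{heavy} is then at most $2\cdot2^{(r+1)nL-Rk/2}$, which tends to zero.

We next express the missing information as two uniform messages.
Let $M=\lfloor2^{Rk}\rfloor$.
Given $A$, divide $[0,1)$ into intervals whose lengths are the conditional probabilities of the values of $[B]_r$.
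Choose $V$ uniformly in the interval of the actual value, and put $K=\lfloor MV\rfloor$.
Then $K$ is uniform and independent of $A$.
Estimate $[B]_r$ by the value whose interval contains $K/M$.
Given $(A,B)$, this fails with probability at most $1/(M\pi_B)$.
By \eqref{heavy}, $(A,K)$ determines $[B]_r$ with error probability tending to zero.
Symmetrically, construct a uniform $\widetilde K$, independent of $B$, such that $(B,\widetilde K)$ determines $[A]_r$ with error probability tending to zero.

Append two blocks $(X',Y')$ and $(X'',Y'')$ of $k$ pairs each, conditionally independent given $(A,B,K,\widetilde K)$.
Draw the first from its conditional distribution given $K$ in Lemma \ref{message}.
Draw the second from its conditional distribution given $\widetilde K$ in the same lemma with the sides interchanged.
Then $X'$ reveals $K$ and $Y''$ reveals $\widetilde K$, with error probabilities tending to zero.
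This proves (b).

It remains to check the marginals.
Since $K$ is uniform and independent of $A$, the block $(X',Y')$ has distribution $S^k$ and is independent of $A$.
The conditional distribution of $X''$ is $P^k$ for every value of $\widetilde K$, so $X''$ is independent of $(A,X')$.
Hence $(A,X',X'')\sim P^N$.
In the same way, $(X'',Y'')$ has distribution $S^k$ and is independent of $B$, while $Y'$ is independent of $(B,Y'')$.
Hence $(B,Y',Y'')\sim Q^N$.
Every pair of letters has distribution $S$, as required.
\end{proof}

\subsection{Synchronization}

A stationary code is not told where the blocks begin.
We cannot reserve a pattern to mark the boundaries, because the letters inside the blocks must remain independent.
Instead we let the block length vary by one letter, according to a bit that both sides can read.
A reader who starts at a wrong position then falls into step with the true boundaries, as happens with self-synchronizing variable-length codes \cite{gilbert}.

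Suppose that both conditional entropies of $S$ are positive.
Choose Borel maps $\sigma:\cX\to\{0,1\}$ and $\tau:\cY\to\{0,1\}$ with $H(\sigma(X)|Y)>0$ and $H(\tau(Y)|X)>0$.
Then
\[
  c=\max\Big\{\E\big|\E[(-1)^{\sigma(X)}|Y]\big|,\ \E\big|\E[(-1)^{\tau(Y)}|X]\big|\Big\}<1 .
\]
Also, there is $\gamma>0$ such that $\sigma(X)$ and $\tau(Y)$ take each of their two values with probability at least $\gamma$.

Let $T^*\in\cC_N(S)$, $m=\lceil\sqrt N\rceil$ and $\ell=N+2m$.
Under $S^m$, the parity $f(X^m)=\sum_i\sigma(X_i)\bmod2$ satisfies
\[
  \E\big|\E[(-1)^{f(X^m)}|Y^m]\big|\leq c^m .
\]
A maximal coupling, conditional on $Y^m$, thus gives a fair bit that is independent of $Y^m$ and differs from $f(X^m)$ with probability at most $c^m$.
Symmetrically, there is a fair bit that is independent of $X^m$ and differs from $g(Y^m)=\sum_i\tau(Y_i)\bmod2$ with probability at most $c^m$.

Draw a single fair bit $\beta$.
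Given $\beta$, draw two blocks $(X',Y')$ and $(X'',Y'')$ of $m$ pairs independently, from the first and second of these constructions, conditioned on the fair bit being $\beta$.
Together they form a \emph{header}.
Each half has distribution $S^m$.
Since $X''$ and $Y'$ are each independent of $\beta$, the block $X''$ is independent of $X'$, and $Y'$ is independent of $Y''$.
So the distribution of the header belongs to $\cC_{2m}(S)$, and either side can read $\beta$ with error probability at most $c^m$.

A \emph{frame} consists of a header, a \emph{body} with distribution $T^*$, and, if $\beta=1$, one more pair with distribution $S$.
The body and the extra pair are drawn independently of each other and of the header and $\beta$.
The length of the frame is $\ell+\beta$.

Concatenate i.i.d.\ frames in both directions, with one frame starting at position $0$, and write $\E^0$ for the expectation under this law.
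Let $\beta$ refer to that frame, and let $\theta$ be the shift.
The stationary version of the process \cite{thorisson} is given by
\begin{equation}
\label{palm}
  \E\Psi=\frac{1}{\ell+1/2}\,\E^0\sum_{i=0}^{\ell+\beta-1}\Psi\circ\theta^i
        =\lim_{u\to\infty}\frac1u\sum_{i=0}^{u-1}\E^0\big[\Psi\circ\theta^i\big]
\end{equation}
for bounded measurable functions $\Psi$ of the letters and the frame boundaries.
The second equality follows from the ergodic theorem for the sequence of frames.
In the stationary version, let $-Z$ be the starting position of the frame that contains $0$.
By \eqref{palm}, each value $Z=i$ with $0\leq i<\ell$ has probability $1/(\ell+1/2)$, and given this value the body of that frame has distribution $T^*$.

\begin{lemma}
\label{sync}
The law of the stationary process $(\bX,\bY)$ belongs to $\cJ(S)$.
Moreover, $Z$ can be recovered from $\bX$ alone, and from $\bY$ alone, with error probabilities that tend to zero as $N\to\infty$, uniformly in $T^*$.
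\end{lemma}
\begin{proof}
Consider the $X$-letters of one frame, followed by an independent i.i.d.\ sequence with distribution $P$.
The first $2m$ letters have distribution $P^{2m}$.
Given these letters and $\beta$, all the remaining letters are i.i.d.\ with distribution $P$.
So the whole sequence is i.i.d.
By induction the same is true with any number of frames in front.
Hence $X_0,X_1,\ldots$ are i.i.d.\ when a frame starts at $0$.
The last expression in \eqref{palm} now shows that $\bX$ is the memoryless source $P$.
The same argument applies to $\bY$.
By the middle expression in \eqref{palm}, the distribution of $(X_0,Y_0)$ is $(\ell S+\frac12S)/(\ell+\frac12)=S$.

To recover $Z$, put $\zeta_i=\sigma(X_i)$ when reading $\bX$, and $\zeta_i=\tau(Y_{i+m})$ when reading $\bY$.
In both cases the $\zeta_i$ are i.i.d.\ bits.
Define
\[
  b_i=\zeta_i+\cdots+\zeta_{i+m-1}\bmod2,\qquad \alpha(i)=i+\ell+b_i .
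\]
If a frame starts at $i$ and its bit is read correctly, then the next frame starts at $\alpha(i)$.

We claim that two orbits of $\alpha$ merge quickly.
Start from fixed positions $i\leq j$ with $d=j-i\leq\ell$, and make the following moves until $d=0$.
\begin{enumerate}
\item If $1\leq d\leq\ell-m$, replace $(i,j)$ by $(\alpha(i),\alpha(j))$.
The new difference is $d+b_j-b_i$, which lies in $[0,\ell-m+1]$.
\item If $\ell-m<d\leq\ell$, replace $(i,j)$ by $(j,\alpha(i))$.
The new difference is $\ell-d+b_i$, which lies in $[0,m]$.
\end{enumerate}
After each move, all the bits $\zeta$ inspected so far lie strictly to the left of both new positions.
Indeed, $j+m-1<i+\ell$ in the first case, and $i+m-1<j$ in the second.
Every move therefore uses bits that are independent of the earlier moves.

In a move of the first kind, $b_j-b_i$ has mean zero.
It is nonzero with probability at least $\gamma$, because $\zeta_{j+m-1}$ enters $b_j$ but not $b_i$.
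During a run of such moves, $d$ is thus a martingale with values in $[0,\ell]$ whose increments have conditional variance at least $\gamma$.
The expected length of the run is at most $\ell^2/\gamma$.
A run that follows a move of the second kind starts from $d\leq m$.
By optional stopping, it fails to end at $0$ with probability at most $m/(\ell-m+1)\leq1/2$.
On average there are thus at most two moves of the second kind and at most three runs.
The expected total number of moves is at most $3\ell^2/\gamma+2\leq5\ell^2/\gamma$.

Put $i_0=-(\ell^4+1)(\ell+1)$.
By Markov's inequality and the union bound, with probability at least $1-5/(\gamma\ell)$ the orbit of every $j\in[i_0,i_0+\ell]$ merges with that of $i_0$ within $\ell^4$ moves.
A move advances the larger position by at most $\ell+1$, so the orbits merge to the left of $0$.
One of these positions $j$ is the start of a frame.
Furthermore, by \eqref{palm}, the probability that some frame starting in $[i_0,0]$ is misread is at most $(|i_0|+1)c^m$.
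Outside these two exceptional events, the last nonpositive point in the orbit of $i_0$ is $-Z$.
The error probability is therefore at most
\[
  \frac{5}{\gamma\ell}+(|i_0|+1)c^m ,
\]
which tends to zero because $m\geq\sqrt N$ and $|i_0|=O(N^5)$.
\end{proof}

\subsection{Sufficiency of the conditions}

The last step is a Baire category argument in the manner of \cite{br,bks}, carried out inside $\cJ(S)$.

\begin{theorem}
\label{generic}
If $H_{X|Y}(S)=H_{Y|X}(S)$, then the laws of $(\bX,\varphi(\bX))$, where $\varphi$ is an invertible stationary code realizing $S$, form a dense $G_\delta$ subset of $\cJ(S)$.
\end{theorem}
\begin{proof}
If both entropies vanish, then $X_0$ and $Y_0$ determine each other and the claim is immediate.
Assume that they are positive.
For $\lambda\in\cJ(S)$ define
\begin{equation}
  e(\lambda)=\inf_u\E_\lambda|Y_0-u(\bX)|+\inf_v\E_\lambda|X_0-v(\bY)| ,
\end{equation}
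where $u$ and $v$ range over Borel maps $[0,1]^\Z\to[0,1]$.
Continuous maps are dense among these in $L^1(P^\Z)$ and in $L^1(Q^\Z)$, so they give the same infima.
Hence $e$ is upper semi-continuous, and the sets $\{e<\eta\}$, $\eta>0$, are open.

We show that they are dense.
Fix $\lambda\in\cJ(S)$ and $n\in\mathbb{N}$, and let $T\in\cC_n(S)$ be the distribution of $n$ consecutive pairs under $\lambda$.
Apply Lemma \ref{block} with $r=n$ and $\epsilon=1/n$, and use the resulting $T^*$ as the body of a frame.
Take $L$ so large that $\ell+1/2\leq(1+3\epsilon)nL$ and the error probabilities in Lemma \ref{sync} are at most $\epsilon$.
Let $\lambda_n\in\cJ(S)$ be the law of the stationary process obtained.

Fix $q$.
For $n>2q$, the window $[-q,q]$ lies inside one of the $L$ groups of Lemma \ref{block}(a) with probability
\[
  \frac{L(n-2q)}{\ell+1/2}\geq\frac{1-2q/n}{1+3/n}.
\]
Given any value of $Z$ for which this happens, the pairs in the window have the same distribution as under $\lambda$.
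Hence $\lambda_n\to\lambda$ weakly.

To estimate $Y_0$ from $\bX$, first estimate $Z$, and then apply the decoder of Lemma \ref{block}(b) to the body of the frame so located.
This yields $[Y_0]_r$ unless the estimate of $Z$ is wrong, or $0$ is not among the first $nL$ positions of a body, or the decoder fails on the true body.
These events contribute at most $\epsilon$, $3\epsilon$ and $\epsilon$ to the error probability.
The same holds with the sides interchanged, so
\[
  e(\lambda_n)\leq2\big(5/n+2^{-n}\big)\to0 .
\]

By Baire's theorem, $\{e=0\}=\bigcap_j\{e<1/j\}$ is a dense $G_\delta$ set.
If $e(\lambda)=0$, then $Y_0=u(\bX)$ and $X_0=v(\bY)$ a.s.\ for some Borel $u$ and $v$, since the functions of either sequence form a closed subspace of $L^1(\lambda)$.
By stationarity, $\varphi(\mathbf{x})_i=u(\theta^i\mathbf{x})$ defines a code that realizes $S$, and $v$ defines its inverse in the same way.
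Conversely, every invertible code realizing $S$ gives $e=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity in (i) is Proposition \ref{converse}.
Applying it also to the inverse code gives necessity in (ii).
Sufficiency in (ii) follows from Theorem \ref{generic}, because $\cJ(S)$ is nonempty.

It remains to treat the case $H(Y|X)<H(X|Y)$.
Let $W$ be independent of $(X,Y)$, with entropy $H(X|Y)-H(Y|X)\in(0,\infty]$.
Then
\[
  H(Y,W|X)=H(Y|X)+H(W)=H(X|Y)=H(X|Y,W).
\]
By (ii), the coupling of $X$ with $(Y,W)$ is realized by an invertible code.
Discarding the $W$-letters of the output leaves a code that realizes $S$.
\end{proof}

\section{Optimal codes and metrics}
\label{consequences}

In Sections \ref{finite} and \ref{metrics}, $P=(p_i)$ and $Q=(q_j)$ are distributions on $\mathbb{N}$.
A code from $P$ to $Q$ means a stationary code between the corresponding memoryless sources.

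\subsection{Sources of finite entropy}
\label{finite}

When the marginal entropies are finite, $H(X|Y)-H(Y|X)=H(P)-H(Q)$ throughout $\cC(P,Q)$.
Theorem \ref{main} then says that either all couplings are realized or none is.

\begin{corollary}
\label{all}
If $H(Q)\leq H(P)<\infty$, then every coupling of $P$ and $Q$ is realized by a stationary code.
If $H(P)=H(Q)<\infty$, then every coupling is realized by an isomorphism.
\end{corollary}

The next statement answers the question from \cite{quassoo} mentioned in the Introduction.

\begin{corollary}
\label{monotone}
Suppose that $H(P)=H(Q)<\infty$.
There is an isomorphism from $P$ to $Q$ with $Y_i\leq X_i$ a.s.\ for all $i$ if and only if $P$ stochastically dominates $Q$.
\end{corollary}
\begin{proof}
Stochastic domination is equivalent to the existence of a coupling with $Y\leq X$ a.s.
Apply Corollary \ref{all} to this coupling.
\end{proof}

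Corollary \ref{all} applies equally to a coupling that minimizes any given cost.
For instance, if $H(P)=H(Q)<\infty$, the maximal coupling gives an isomorphism with
\begin{equation}
  \Prob(X_0\neq Y_0)=\frac12\sum_i|p_i-q_i| .
\end{equation}
No transformation of one source into the other, even a random one, changes a letter with smaller probability.

\subsection{Entropy metrics and infinite entropy}
\label{metrics}

For $1\leq p\leq\infty$, let $\Delta_p(S)$ be the $\ell_p$ norm of the vector $(H_{X|Y}(S),H_{Y|X}(S))$.
The entropy pseudometrics of \cite{kss} are
\begin{equation}
  \underline{\Delta}_p(P,Q)=\inf_{S\in\cC(P,Q)}\Delta_p(S).
\end{equation}
Define the \emph{cost} of a code from $P$ to $Q$ as $\Delta_p(S)$, where $S$ is the coupling that it realizes.
The distance $\underline{\Delta}_p(P,Q)$ can be finite even when $H(P)=H(Q)=\infty$.
The difference of the two entropies then still has a meaning.
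This is an instance of the observation of Simons \cite{simons} that the mean of an integrable difference depends only on the marginals.

\begin{proposition}
\label{difference}
If $\underline{\Delta}_p(P,Q)<\infty$, then the limit
\begin{equation}
  \delta(P,Q)=\lim_{u\to\infty}\Bigg(\sum_ip_i\min\Big\{\log\frac1{p_i},u\Big\}-\sum_jq_j\min\Big\{\log\frac1{q_j},u\Big\}\Bigg)
\end{equation}
exists, and it equals $H_{X|Y}(S)-H_{Y|X}(S)$ for every $S\in\cC(P,Q)$ with $\Delta_p(S)<\infty$.
\end{proposition}
\begin{proof}
Under such a coupling, the variable
\[
  \log\frac1{p_X}-\log\frac1{q_Y}=\log\frac1{s(X|Y)}-\log\frac1{s(Y|X)}
\]
is integrable, with mean $H_{X|Y}(S)-H_{Y|X}(S)$.
Truncating both terms on the left at $u$ does not increase the absolute value of their difference.
The claim follows by dominated convergence.
\end{proof}

\begin{theorem}
\label{classification}
Let $P$ and $Q$ be distributions on $\mathbb{N}$, of finite or infinite entropy.
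An isomorphism of finite cost from $P$ to $Q$ exists if and only if $\underline{\Delta}_p(P,Q)<\infty$ and $\delta(P,Q)=0$.
A code of finite cost exists if and only if $\underline{\Delta}_p(P,Q)<\infty$ and $\delta(P,Q)\geq0$.
In each case the least cost is attained and equals $\underline{\Delta}_p(P,Q)$.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{main} and Proposition \ref{difference}, and every cost is at least $\underline{\Delta}_p(P,Q)$ by definition.
The set $\cC(P,Q)$ is compact in $\ell_1$ \cite[Section 3.4]{kss}.
Both conditional entropies are sums of nonnegative continuous functions on it, so $\Delta_p$ is lower semi-continuous and has a minimizer.
Under the stated conditions, Proposition \ref{difference} and Theorem \ref{main} show that this minimizer is realized by an isomorphism or by a code, respectively.
\end{proof}

In particular, when $H(P)=H(Q)<\infty$, the cheapest isomorphisms are exactly those that realize minimum entropy couplings.

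\begin{example}
Let $H(P)=\infty$ and $Q_a=P\times(a,1-a)$ for $0\leq a\leq1/2$.
These sources are all isomorphic \cite{ornstein2}, and $\underline{\Delta}_p(Q_a,Q_b)\leq2$.
However, $\delta(Q_a,Q_b)=H(a,1-a)-H(b,1-b)$.
For $a\neq b$, every isomorphism from $Q_a$ to $Q_b$ therefore has infinite cost.
\end{example}

\subsection{Comments and generalizations}

We return to standard Borel alphabets.
A deterministic code can imitate the memoryless channel defined by $S$ exactly on windows of any prescribed length.

\begin{corollary}
If $H_{Y|X}(S)\leq H_{X|Y}(S)$, then for every $k$ there is a code realizing $S$ under which any $k$ consecutive pairs have distribution $S^k$.
If equality holds, the code can be chosen invertible.
\end{corollary}
\begin{proof}
Let $\varphi$ be given by Theorem \ref{main}, and put $Y_i=\varphi\big((X_{i+kj})_{j\in\Z}\big)_0$.
This code is stationary and applies $\varphi$ separately to each residue class modulo $k$.
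The classes are independent, and $k$ consecutive positions lie in distinct classes.
\end{proof}

When the condition of Theorem \ref{main}(i) fails, the theorem tells us exactly how much randomness must be added.

\begin{corollary}
Let $\mathbf{W}$ be a memoryless source independent of $\bX$.
There is a stationary code for which $\bY=\varphi(\bX,\mathbf{W})$ is memoryless and $(X_0,Y_0)\sim S$ if and only if
\begin{equation}
\label{noise}
  H_{Y|X}(S)\leq H_{X|Y}(S)+H(W_0).
\end{equation}
\end{corollary}
\begin{proof}
For sufficiency, apply Theorem \ref{main}(i) to the coupling of $(X,W)$ with $Y$ in which $W$ is independent of $(X,Y)$.
For necessity we may assume that $H(W_0)<\infty$.
Writing $X,Y,W$ for the letters at position $0$, the chain rule and Proposition \ref{converse} give
\begin{align*}
  H(Y|X)+H(W|X,Y)&=H(W)+H(Y|X,W)\\
  &\leq H(W)+H(X,W|Y)=H(W)+H(X|Y)+H(W|X,Y).
\end{align*}
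Cancelling the finite term $H(W|X,Y)$ yields \eqref{noise}.
\end{proof}

Theorem \ref{main} also holds for i.i.d.\ fields indexed by $\Z^d$.
For sufficiency, apply the code along every line parallel to the first axis.
For necessity, replace the intervals in the proof of Proposition \ref{converse} by cubes.

\section{Conclusions}

The two conditional entropies of a coupling decide whether it is realized by a stationary code between two-sided memoryless sources, and whether that code can be invertible.
For discrete sources of equal finite entropy, every coupling is realized by an isomorphism.
This yields monotone isomorphisms under stochastic domination and gives an operational meaning to the minimum entropy coupling.
For discrete sources of infinite entropy at finite distance from each other, the difference $\delta(P,Q)$ is the only obstruction to an isomorphism of finite cost.
The proof establishes only the existence of measurable codes.
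We do not know whether, for discrete alphabets, they can always be chosen finitary, that is, so that each output letter is a.s.\ determined by a finite window of the input.

\end{document}
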